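\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{lemA}{Lemma}
\renewcommand{\thelemA}{A\arabic{lemA}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\scshape Global identifiability of multi-class logistic regression models with misclassified outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Categorical outcomes extracted from health records are often misclassified at unknown rates, and the covariates available for correcting this may take only a few values. Duan et al.\ (2021) characterized global identifiability for a binary outcome with covariates supported on a Cartesian product, and left the multi-class problem open. We treat $K$ classes with an arbitrary invertible misclassification matrix. For the proportional odds and adjacent-categories models on a product support, we obtain a necessary and sufficient condition, valid at every parameter value, which reduces to their theorem when $K=2$. For the multinomial model we give explicit sufficient conditions, which are also necessary in several cases. We then remove the product assumption. If $K\ge3$ and the support is any set of $N$ points affinely spanning $\R^p$, almost every parameter of the multinomial model is globally identifiable once $N\ge K+p+\min\{2K-1,\,2p+5\sqrt K\}$, and almost none is when $N\le K+p$. The two bounds are asymptotically equal whenever $p/K$ tends to zero or to infinity.
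\end{abstract}

\section{Introduction}

Logistic regression has several standard forms for an outcome with more than two categories. The multinomial model is used for unordered outcomes such as disease subtype. The proportional odds and adjacent-categories models are used for ordered outcomes such as disease stage (McCullagh, 1980; Agresti, 2010).

When the outcome is assigned by an imperfect test or algorithm, ignoring the errors biases the estimated associations (Neuhaus, 1999; Carroll et al., 2006). Without a validation sample, one can try to estimate the error rates together with the regression coefficients (Hausman et al., 1998). This presupposes global identifiability: no other parameter value, near or far, may produce the same distribution of the observed data.

Duan et al.\ (2021, Theorem 3.1) settled this question for a binary outcome when the covariate support is a Cartesian product. Call a covariate active if its coefficient is non-zero. Their model is identifiable exactly when one active covariate takes at least four values, or two covariates are active and one of them takes at least three values, or three covariates are active. They name multi-class logistic regression as an open problem.

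With $K$ classes there are $K(K-1)$ unknown error rates. Swartz et al.\ (2004) discuss the resulting non-identifiability for multinomial data and address it through constraints and priors. The closest multi-class result we know is that of Zhang et al.\ (2026, Theorem 3.1). They prove identifiability of a density ratio form of the multinomial model, assuming distinct slope vectors and a richness condition on the covariates. Our concern is how little variation in the covariates is enough, which is the relevant question when they are discrete.

In this paper we extend the theorem of Duan et al.\ to any number of classes and, for $K\ge3$, to arbitrary supports. Theorem \ref{t:ord} is a complete characterization for the two ordinal models on product supports. Theorem \ref{t:nom} gives a condition for the multinomial model that can be read from the support sizes and the ties among the slopes. Theorem \ref{t:gen} shows that only the number of support points matters for almost every parameter, once that number passes a threshold. For fixed $p$ the threshold is $K+O(\sqrt K)$, while at least $K+p+1$ points are necessary.

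\section{Background}

Let $Y\in\{1,\dots,K\}$, $K\ge2$, be the true outcome, let $x\in\R^p$, $p\ge1$, be the covariates, and write $q_k(x)=\Pr(Y=k\mid x)$. We observe $x$ and a surrogate $S\in\{1,\dots,K\}$ with $\Pr(S=j\mid Y=k,x)=M_{jk}$. The vector of probabilities of $S$ is therefore
\[
\pi(x)=Mq(x).
\]
The unknown matrix $M$ may be any invertible matrix with non-negative entries and unit column sums. The multinomial model is
\begin{equation}\label{e:nom}
q_k(x)=\frac{e_k(x)}{\sum_j e_j(x)},\qquad e_k(x)=\exp(b_k+x^T\beta_k),\qquad b_K=0,\ \beta_K=0.
\end{equation}
The proportional odds and adjacent-categories models are, for $k=1,\dots,K-1$,
\begin{align}
\logit\Pr(Y\le k\mid x)&=c_k-x^T\beta,\qquad c_1<\dots<c_{K-1},\label{e:po}\\
\log\{q_k(x)/q_{k+1}(x)\}&=c_k-x^T\beta.\label{e:ac}
\end{align}
In each model $\theta$ collects $M$ and the regression parameters. The support $\D$ of $x$ is always assumed to span $\R^p$ affinely, so that $q$ on $\D$ determines the regression parameters.

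Two parameters $\theta,\theta'$ of the same model give the same distribution if and only if
\begin{equation}\label{e:A}
q(x)=Aq'(x)\quad\text{for all }x\in\D,\qquad\text{where }A=M^{-1}M'.
\end{equation}
If $A$ is a permutation matrix, the two parameters differ only by a relabelling of $Y$. We call $\theta$ \emph{globally identifiable} if \eqref{e:A} forces $A$ to be a permutation matrix. For $K=2$ the three models coincide, and $\det M$ equals sensitivity plus specificity minus one. Choosing the labelling with $\det M>0$ recovers the definition of Duan et al.

Two observations will be used throughout. First, $A$ has unit column sums. It is therefore a permutation matrix as soon as it is \emph{monomial}, meaning that it has one non-zero entry in each row and column. Second, suppose that $q=Aq'$ on $\D$ for an invertible $A$ with non-negative entries and unit column sums that is not a permutation matrix. Then $M'=MA$ is admissible, so $\theta$ is not identifiable.

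\section{Global Identifiability of Misclassified Multi-class Logistic Regression Models}

All statements in this section hold at individual parameter values, including those at which some error rates vanish. We start with the multinomial model. The first lemma applies when part of the support can be shifted within the support. Its proof uses the shift-invariance idea of Roy and Kailath (1989).

\begin{lemma}\label{l:shift}
In model \eqref{e:nom}, suppose that $\D$ contains $x_0,\dots,x_K$ and $x_0+\delta,\dots,x_K+\delta$. If the numbers $\delta^T\beta_k$ are distinct and any $K$ of the vectors $\pi(x_0),\dots,\pi(x_K)$ are linearly independent, then $\theta$ is globally identifiable.
\end{lemma}

For $\D=\{0,1\}^p$, the hypotheses hold at almost every $\theta$ if $2^{p-1}\ge K+1$. For instance, three binary risk factors suffice for three classes. The lemma also gives an exact answer for one covariate with equally spaced values.

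\begin{lemma}\label{l:uni}
In model \eqref{e:nom} with $p=1$, the following conditions are necessary for global identifiability:
\begin{enumerate}
\item $\D$ contains at least $K+2$ values;
\item the slopes $\beta_1,\dots,\beta_K$ are distinct.
\end{enumerate}
They are also sufficient if the values in $\D$ are equally spaced.
\end{lemma}

\begin{remark}[Submodels]
The matrix $A$ in \eqref{e:A} is the same at all support points. It is therefore enough to show that $A$ is monomial using any subset of $\D$. This is the submodel analysis of Duan et al.\ in the present notation.
\end{remark}

Now let $\D=\D_1\times\dots\times\D_p$, where $\D_j$ has $n_j$ values, $2\le n_j\le\infty$, with arbitrary spacing. For $\xi,\eta\in\R^p$ define the weighted Hamming distance
\[
d(\xi,\eta)=\sum_{j:\ \xi_j\ne\eta_j}(n_j-1).
\]

\begin{thm}\label{t:nom}
In model \eqref{e:nom} on a product support, $\theta$ is globally identifiable if
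\begin{equation}\label{e:dist}
d(\beta_k,\beta_l)\ge 2K-1\qquad\text{for all }k\ne l.
\end{equation}
It is not identifiable if $\beta_k=\beta_l$ for some $k\neq l$. In particular, when every $n_j\ge2K$, it is identifiable if and only if the slope vectors are distinct.
\end{thm}

Condition \eqref{e:dist} allows different pairs of classes to be separated by different covariates. It resembles the rank conditions of Kruskal (1977) and Sidiropoulos and Bro (2000), which Allman et al.\ (2009) applied to latent class models with several measurements. Here there is only one measurement, and the product structure comes from the covariates.

For the ordinal models we obtain a full characterization.

\begin{thm}\label{t:ord}
In model \eqref{e:po} or \eqref{e:ac} on a product support, $\theta$ is globally identifiable if and only if both of the following conditions hold:
\begin{enumerate}
\item $d(\beta,0)\ge3$;
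\item the linear predictor $x^T\beta$ takes at least $K+2$ distinct values on $\D$.
\end{enumerate}
\end{thm}

Condition 1 says that $\sum(n_j-1)\ge3$, the sum running over the active covariates. This is a restatement of the three alternatives of Duan et al. When $K=2$ it implies Condition 2, so Theorem \ref{t:ord} becomes their Theorem 3.1. When $K\ge3$, Condition 2 implies Condition 1, and counting the values of the linear predictor decides identifiability.

The sizes of the coefficients now matter, not just whether they vanish. With three binary risk factors and three ordered classes, the coefficients $(1,1,2)$ give five values and an identifiable model. The coefficients $(1,1,1)$ give four values and a model that is not identifiable.

\section{Global Identifiability on Arbitrary Supports}

Supports fail to be products when some covariate patterns cannot occur, when a factor is coded by dummy variables, or when interactions and polynomial terms are included. The next theorem covers all these cases. ``Almost every'' refers to Lebesgue measure on the parameter space. The competing parameter $\theta'$ is unrestricted.

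\begin{thm}\label{t:gen}
Consider model \eqref{e:nom} with $K\ge3$. Let $\D$ be any support that spans $\R^p$ affinely, and let $N\le\infty$ be its number of points.
\begin{enumerate}
\item If $N\le K+p$, then almost every $\theta$ is not identifiable.
\item If $N\ge K+p+\min\{2K-1,\ 2p+5\sqrt K\}$, then almost every $\theta$ is globally identifiable.
\end{enumerate}
\end{thm}

The ratio of the two bounds tends to one when $p/K\to0$ and when $p/K\to\infty$. On a product support $p\le\log_2N$, so $K+O(\sqrt K)$ covariate patterns suffice however they are divided among the covariates.

The bound in part 1 cannot be raised. Take $K+2$ equally spaced points on a line and $p-1$ further points that complete the affine span. Lemma \ref{l:shift} shows that this support of size $K+p+1$ identifies almost every $\theta$.

The assumption $K\ge3$ is essential. Let $\D$ consist of the origin and the $2p$ signed unit vectors. By Lemma \ref{a:odd} below, no binary model is identifiable on $\D$, whatever the value of $p$. By Theorem \ref{t:gen}, almost every three-class model is identifiable on the same support when $p\ge7$.

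The proof compares the tangent spaces of the model at two equivalent parameters, a strategy familiar from tensor decomposition (Chiantini and Ottaviani, 2012). To reach the bound involving $\sqrt K$, we turn a rank-one condition into linear equations, in the spirit of Koszul flattenings (Landsberg and Ottaviani, 2013; Kothari et al., 2024). The main work is to verify the required rank conditions on every support.

\section{Discussion}

Theorem \ref{t:ord} settles the multi-class question for the two ordinal models on product supports. For the multinomial model our conditions do not amount to a complete characterization, and two gaps remain. First, Lemma \ref{l:uni} shows that $2K-1$ in \eqref{e:dist} cannot be replaced by anything smaller than $K+1$. The two numbers agree for $K=2$, and we do not know whether $K+1$ suffices in general. Second, Theorem \ref{t:gen} allows an exceptional null set and says nothing about support sizes between its two bounds.

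All our results rely on the logit link and on error rates that do not depend on $x$. They concern uniqueness only, and do not say how precisely $M$ can be estimated on a support of nearly minimal size.

\section{Proofs}

We use three classical facts about exponentials with distinct real exponents $\lambda_j$ (Karlin and Studden, 1966).
\begin{itemize}
\item[(C1)] For polynomials $P_j$ of degree less than $m_j$, not all zero, $\sum_jP_j(u)e^{\lambda_ju}$ has at most $\sum_jm_j-1$ real zeros.
\item[(C2)] If the $\lambda_j$ and the $u_i$ are increasing, all minors of $(e^{\lambda_ju_i})$ are positive.
\item[(C3)] A non-zero step function on a bounded interval that is orthogonal to $n$ such exponentials changes sign at least $n$ times.
\end{itemize}
Write $e=(e_1,\dots,e_K)^T$ and $h(u)=1/(1+e^{-u})$. Primes refer to the competing parameter $\theta'$, except on class indices. In model \eqref{e:nom}, equation \eqref{e:A} implies that $G=A^{-1}$ satisfies
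\begin{equation}\label{e:G}
Ge(x)\ \text{is a multiple of}\ e'(x)\quad\text{for all }x\in\D.
\end{equation}

\subsection{Lemma \ref{l:shift}}

Let $T$ be the diagonal matrix with entries $\exp(\delta^T\beta_k)$, so that $e(x+\delta)=Te(x)$, and define $T'$ likewise. By \eqref{e:G}, $GTe(x_i)$ is proportional to $T'Ge(x_i)$. Thus $T^{-1}G^{-1}T'G$ has $K+1$ eigenvectors, any $K$ of which are independent, and so it is a scalar matrix. Hence $T'G=\kappa GT$ for some $\kappa\ne0$, and every row of $G$ is a left eigenvector of $T$. The diagonal entries of $T$ are distinct, so $G$ is monomial. \qed

\subsection{Lemma \ref{l:uni}}

The following construction serves for all three models.

\begin{lemA}\label{a:steep}
Let $u_1<\dots<u_{K+1}$ and $\lambda_1<\dots<\lambda_K$. Let $q_k=P_k/\sum_jP_j$, where $P_1,\dots,P_K$ are linearly independent combinations of the functions $e^{\lambda_ju}$ with non-negative coefficients. For $s>0$ and $\eta\in\R^{K-1}$, define $q'(u)$ by one of the two rules
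\[
\log\frac{q'_k}{q'_{k+1}}=\eta_k-s(\lambda_{k+1}-\lambda_k)(u-u_{k+1}),\qquad
\logit\sum_{j\le k}q'_j=\eta_k-s(u-u_{k+1}).
\]
For either rule there are $s$, $\eta$ and an invertible $A$ with positive entries and unit column sums such that $q(u_i)=Aq'(u_i)$ for all $i$. Under the second rule the cutpoints $\eta_k+su_{k+1}$ are increasing.
\end{lemA}

\begin{proof}
By (C2) there are $\zeta_1,\dots,\zeta_{K+1}$, of signs $(-1)^{i-1}$, with $\sum_i\zeta_ie^{\lambda_ju_i}=0$ for all $j$. Fix $j$, and consider the step function equal to $\sum_{i\le l}\zeta_ie^{\lambda_ju_i}$ on $(u_l,u_{l+1})$, $l=1,\dots,K$. Summation by parts shows that it is orthogonal to $e^{(\lambda_k-\lambda_j)u}$ for every $k\ne j$. By (C3) its $K$ values alternate strictly in sign, and the first is positive.

Put $\omega_i=\zeta_i\sum_jP_j(u_i)$. Then $\sum_i\omega_iq(u_i)=0$, and hence $\sum_i\omega_i=0$. Since the $P_k$ have non-negative coefficients, the vectors
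\[
a_l=(-1)^{l-1}\sum_{i\le l}\omega_iq(u_i),\qquad l=1,\dots,K,
\]
have positive entries. Let $m_l$ be the sum of the entries of $a_l$. Then
\begin{equation}\label{e:al}
q(u_1)=\frac{a_1}{m_1},\qquad q(u_{k+1})=\frac{a_k+a_{k+1}}{m_k+m_{k+1}}\quad(1\le k<K).
\end{equation}

Let $s\to\infty$. Under either rule, locally uniformly in $\eta$, the vectors $q'(u_1)$ and $q'(u_{K+1})$ tend to the first and last unit vectors. For $1\le k<K$, the vector $q'(u_{k+1})$ tends to the one with entries $h(\eta_k)$ and $1-h(\eta_k)$ in positions $k$ and $k+1$. Therefore
\[
F_k(\eta):=\sum_i\omega_i\sum_{j\le k}q'_j(u_i)\ \longrightarrow\ (-1)^{k-1}\{m_k-(m_k+m_{k+1})h(\eta_k)\},\qquad 1\le k<K.
\]
The limit changes sign at $\eta_k^*=\log(m_k/m_{k+1})$. The Poincar\'e--Miranda theorem (Kulpa, 1997) says that a continuous map on a box has a zero if, for each $k$, its $k$th component has opposite signs on the two faces orthogonal to the $k$th axis. Applied to small boxes around $\eta^*$, it gives common zeros $\eta(s)\to\eta^*$ of the $F_k$. At these, $\sum_i\omega_iq'(u_i)=0$, and the cutpoints are increasing for large $s$.

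Define $A$ by $Aq'(u_i)=q(u_i)$ for $i\le K$. Both families of $K$ vectors are bases of probability vectors, so $A$ is invertible with unit column sums. The common relation $\omega$ gives the equation for $i=K+1$. By \eqref{e:al}, the columns of $A$ converge to $a_1/m_1,\dots,a_K/m_K$, so they are positive for large $s$.
\end{proof}

\textit{Necessity:} Suppose that $\beta_k=\beta_l$ with $k\ne l$; here $p$ may be arbitrary. The vector $v=(q_k,q_l)^T/(q_k+q_l)$ does not depend on $x$. Let $A$ be the identity except for its $\{k,l\}$ block, which is $\{I_2+v(1,1)\}/2$. Then $Aq=q$, so $\theta$ is not identifiable.

Now suppose that the slopes are distinct and $|\D|\le K+1$. Enlarge $\D$ to $K+1$ points, order the classes by slope, and apply Lemma \ref{a:steep} with $\lambda_k=\beta_k$ and the first rule.

\textit{Sufficiency:} Apply Lemma \ref{l:shift} to $K+2$ consecutive values, with $\delta$ equal to the spacing. The independence hypothesis follows from (C2). \qed

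\subsection{Theorem \ref{t:nom}}\label{s:nom}

The case $\beta_k=\beta_l$ was treated above. Assume \eqref{e:dist}. We show that \emph{every invertible $G$ satisfying \eqref{e:G} is monomial}. Keeping at most $2K$ values of each covariate preserves \eqref{e:dist}, so we may take $\D$ finite.

Let $B=\{\beta_1,\dots,\beta_K\}$ and $\delta\in\R^p$. We claim that the functions $\exp(x^T\xi)$, for $\xi$ in the set $E=B\cup(B+\delta)$, are linearly independent on $\D$. By symmetry it suffices to isolate the term of a given $\xi\in B$.

List the other elements of $E$ as follows: first those in $B+\delta$, by increasing distance from $\xi$, and then the rest. The $i$th element is at distance at least $i$ from $\xi$. Indeed, the first is at distance at least one. By the triangle inequality, the other elements of $B+\delta$ are at distance at least $K$. The remaining elements are at distance at least $2K-1$, and the list has at most $2K-1$ elements.

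Give coordinate $j$ a total of $n_j-1$ slots. Going through the list, we can therefore assign each element to a free slot of a coordinate in which it differs from $\xi$. By (C2) there are weights $\omega_j$ on $\D_j$ such that $\sum_v\omega_j(v)e^{v\xi_j}=1$, while $\sum_v\omega_j(v)e^{v\eta_j}=0$ for every $\eta$ assigned to $j$. The product weight $\prod_j\omega_j(x_j)$ annihilates every term except that of $\xi$. This proves the claim.

Put $y=Ge$, regarded as a function on $\R^p$. By \eqref{e:G}, $y_l-y_1e'_l/e'_1$ vanishes on $\D$. Its exponents lie in $B\cup(B+\beta'_l-\beta'_1)$, so by the claim it vanishes on $\R^p$. Thus $y=ge'$ on $\R^p$ for the exponential sum $g=y_1/e'_1$, and
\[
e_1=g\cdot(G^{-1}e')_1.
\]
When two exponential sums are multiplied, their lexicographically largest exponents add, and so do their smallest. The left side has one term, so $g$ has one term. Hence each $y_l$ has one term. Since the $\beta_k$ are distinct, $G$ is monomial. \qed

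\subsection{Theorem \ref{t:ord}}

Put $w=\exp(x^T\beta)$. In both models
\[
q_k=P_k(w)/Q(w),\qquad Q=\sum_kP_k,
\]
where the $P_k$ have non-negative coefficients and form a basis of the polynomials of degree less than $K$. In model \eqref{e:po} this holds with $Q=\prod_k(w+e^{c_k})$, since $\Pr(Y\le k\mid x)=e^{c_k}/(w+e^{c_k})$. In model \eqref{e:ac} it holds with $P_k=w^{k-1}\exp(-c_1-\dots-c_{k-1})$. In either model any non-zero multiple of $Q$ determines the $c_k$, and $q_1$ is strictly decreasing in $w$.

\textit{Sufficiency:} Assume \eqref{e:A}. Then $w$ and $w'$ have the same level sets in $\D$. Moreover, as spaces of functions on $\D$,
\begin{equation}\label{e:space}
\{P(w)/Q(w):\deg P<K\}=\{P(w')/Q'(w'):\deg P<K\}.
\end{equation}
The next step is the classical fact that $K+2$ points determine a rational normal curve in projective $(K-1)$-space (Harris, 1992). We include the short argument.

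Take any four points of $\D$ with distinct values of $w$. By Condition 2 there are $K-2$ further points with yet other values. The functions in \eqref{e:space} that vanish at these further points form the space
\[
\rho\,\spn\{1,w\}=\rho'\spn\{1,w'\},
\]
where $\rho$ and $\rho'$ are non-zero at the four points. At those four points, $w'$ is therefore a non-constant fractional linear function of $w$. Such a function is determined by three values, so one function serves on all of $\D$.

Hence $G(w,1)^T$ is proportional to $(w',1)^T$ on $\D$ for an invertible $2\times2$ matrix $G$. By Condition 1 and the statement proved in Section \ref{s:nom}, applied with two classes, $G$ is monomial. So $w'$ is a constant multiple of $w$ or of $1/w$, which means $\beta'=\pm\beta$. Reversing the order of the classes preserves both models and changes the sign of $\beta'$. We may thus assume $w'=w$.

By \eqref{e:space} there are polynomials $R_0,\dots,R_{K-1}$ of degree less than $K$ with $R_i=w^iQ'/Q$ at $K+2$ values of $w$. Then $R_{i+1}=wR_i$ identically, both sides having degree at most $K$. It follows that $R_{K-1}=w^{K-1}R_0$, so $R_0$ is constant and $Q'=R_0Q$ identically. Therefore $q'=q$. The vectors $q(x)$ span $\R^K$, so $A$ is the identity.

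\textit{Necessity:} Suppose that Condition 2 fails. Choose $u_1<\dots<u_{K+1}$ to include all values of $x^T\beta$, and apply Lemma \ref{a:steep} with $\lambda_k=k-1$. Use the second rule for \eqref{e:po} and the first for \eqref{e:ac}. This gives an equivalent parameter with slope $s\beta$ that is not a relabelling.

Suppose that Condition 2 holds and Condition 1 fails. Then $K=2$, and exactly two covariates are active, both binary. After centering these two and ignoring the others, the following lemma completes the proof.

\begin{lemA}\label{a:odd}
Let $K=2$. Suppose that $\D$ is finite, that $\D=-\D$, and that every odd function on $\D$ is linear. Then no $\theta$ is identifiable.
\end{lemA}

\begin{proof}
Let $w'=(w-\varepsilon)/(1-\varepsilon w)$, which is positive on $\D$ for small $\varepsilon>0$. Replacing $w$ by $1/w$ replaces $w'$ by $1/w'$. So $\log w'$ is odd on $\D$, and equals $x^T\beta'$ for some $\beta'$. Now $q$ is proportional to $(e^{c_1},w)^T$, and hence to $(e^{c_1}(1+\varepsilon w'),\ \varepsilon+w')^T$. The latter is the image of $(1,w')^T$ under an invertible matrix with positive entries. Normalize the columns of this matrix to obtain $A$, and absorb the column sums into the intercept. Then $q=Aq'$.
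\end{proof}

\subsection{Theorem \ref{t:gen}}

\textit{Part 1:} The map $\Phi:\theta\mapsto(\pi(x))_{x\in\D}$ is analytic. Its domain has dimension $(K-1)(K+p+1)$, and its values lie in an affine space of the smaller dimension $(K-1)N$. Outside a null set its rank is locally constant, so the fibre through $\theta$ contains a curve. But $\theta$ has only finitely many relabellings.

\textit{Part 2:} We may assume that $\D$ is finite, by passing to a large affinely spanning subset. All functions are now regarded as vectors in $\R^\D$, multiplied pointwise. Let $L$ be the space of affine functions, of dimension $p+1$, and let $V=\spn\{e_1,\dots,e_K\}$. Fix a linear function $t$ that is injective on $\D$.

A property of the slopes holds \emph{generically} if it holds outside the zero set of a non-zero analytic function. The properties used below are unchanged when the $e_k$ are multiplied by constants or by a common exponential. In verifying them we may therefore ignore the intercepts and the constraint $\beta_K=0$.

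We need two technical lemmas. The first reduces generic rank conditions to calculations in one variable. For a multiset $\Lambda$ of $n\le N$ real numbers, let $H(\Lambda)$ be the span of the functions $t^ie^{\lambda t}$, where $\lambda\in\Lambda$ and $0\le i<$ the multiplicity of $\lambda$. These $n$ functions are independent by (C1).

\begin{lemA}\label{a:jet}
Let $I$ be a set of $m$ classes, relabelled $0,\dots,m-1$, and let $\Lambda$ be a multiset of $n$ real numbers. Let $R_\tau\subset\R^\D$ be finitely many subspaces, each spanned by at most $N-n$ vectors that depend analytically on the slopes of the classes in $I$ only. Let $F$ be a linear map from a fixed Euclidean space to $\bigoplus_\tau\R^\D$ that depends analytically on all slopes.

Suppose that for all $a\in\R$ and $\varepsilon>0$, the choice $e_i=e^{i\varepsilon t}$, $i\in I$, can be completed so that $F$ is injective and all its components take values in $H(a+\varepsilon\Lambda)$. Then, generically, $F$ is injective modulo $\bigoplus_\tau R_\tau$.
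\end{lemA}

\begin{proof}
For each $\varepsilon$, approach the choice $e_i=e^{i\varepsilon t}$ through slopes at which every $R_\tau$ has its maximal dimension. Along a subsequence the $R_\tau$ converge in the Grassmannian, to subspaces $R_\tau(\varepsilon)$ say. Along some sequence $\varepsilon\to0$ these converge in turn to subspaces $R_\tau^*$, of codimension at least $n$.

Choose $n$ independent vectors $\omega$ orthogonal to $R^*_\tau$. The analytic functions $a\mapsto\sum_x\omega(x)e^{at(x)}$ are independent because $t$ is injective. Their Wronskian therefore vanishes only on a discrete set. Where it does not vanish, $R_\tau^*$ meets
\[
J(a)=\spn\{t^ie^{at}:0\le i<n\}
\]
only in zero. Fix an $a$ for which this holds for every $\tau$. Taking divided differences shows that $H(a+\varepsilon\Lambda)\to J(a)$ as $\varepsilon\to0$. So for some $\varepsilon>0$, the space $H(a+\varepsilon\Lambda)$ meets every $R_\tau(\varepsilon)$ only in zero.

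At the completed choice of slopes for this $a$ and $\varepsilon$, the map $F$ is thus injective modulo $\bigoplus R_\tau(\varepsilon)$. By continuity, it is injective modulo $\bigoplus R_\tau$ at some nearby slopes where all the $R_\tau$ have maximal dimension. There, select a basis of each $R_\tau$ from its spanning vectors. These bases, together with the columns of $F$, have a non-zero maximal minor. The minor is analytic in the slopes, and the conclusion holds wherever it is non-zero.
\end{proof}

\begin{lemA}\label{a:tan}
Let $\Phi$ be a smooth map from an open set $\Omega\subset\R^n$ to a Euclidean space. Suppose that it is an immersion on an open set $\Omega_0\subset\Omega$ of full measure. Then for almost every $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ lies in $\Omega_0$, and the derivatives of $\Phi$ at $\theta$ and $\theta'$ have the same image.
\end{lemA}

\begin{proof}
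Since $\Phi$ is locally Lipschitz, $\Phi(\Omega\setminus\Omega_0)$ has $n$-dimensional Hausdorff measure zero. Since $\Phi$ is locally bi-Lipschitz on $\Omega_0$, the preimage of this set is null. This gives the first assertion.

Cover $\Omega_0$ by countably many open sets $U$ such that $\Phi(U)$ is an $n$-dimensional manifold, cut out of some open set by a submersion $f_U$. The function $f_U\circ\Phi$ vanishes on $\Phi^{-1}(\Phi(U))$, so its derivative vanishes at almost every point $\theta$ of that set. At such a point, the image of $d\Phi_\theta$ lies in the kernel of $df_U$. That kernel is the image of $d\Phi_{\theta'}$ for $\theta'\in U$ with $\Phi(\theta')=\Phi(\theta)$. For $\theta\in\Omega_0$ both images have dimension $n$, so they are equal.
\end{proof}

\textit{The tangent equations.} We apply Lemma \ref{a:tan} on the open parameter set in which $M$ is any invertible matrix with unit column sums. Let $Z=\sum_ke_k$. Suppose that $M$ varies with velocity $MC$, and $\log e_k$ with velocity $\ell_k\in L$. The columns of $C$ sum to zero, $\ell_K=0$, and
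\begin{equation}\label{e:dot}
Z\,(M^{-1}\dot\pi)_k=\sum_jC_{kj}e_j+\ell_ke_k-(\dot Z/Z)e_k .
\end{equation}
Call a family $z_1,\dots,z_K\in\R^\D$ \emph{attainable} if there are $\gamma\in\R^\D$, constants $C_{kj}$ and $\ell_k\in L$ such that
\begin{equation}\label{e:att}
\gamma e_k=z_k+\sum_{j\ne k}C_{kj}e_j+\ell_ke_k,\qquad k=1,\dots,K.
\end{equation}
The attainable families form a linear space. In each of the two cases below we verify that, generically,
\begin{equation}\label{e:imm}
\text{equation \eqref{e:att} with all $z_k=0$ forces $C_{kj}=0$ for all $j\ne k$.}
\end{equation}
This makes $\Phi$ an immersion. Indeed, if \eqref{e:dot} vanishes then $C$ is diagonal, and hence zero. All the $\ell_k$ then equal $\dot Z/Z$, and so equal $\ell_K=0$.

By Lemma \ref{a:tan}, it is enough to consider equivalent parameters $\theta,\theta'$ that both have the generic properties listed below and have the same tangent space. Put
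\[
y=A^{-1}e=(Z/Z')e'.
\]
At $\theta'$, vary only $\log e'_l$, with velocity $\ell\in L$. This is allowed for $l=K$ too, since a factor common to all the $e'_k$ cancels. The resulting $\dot\pi$ satisfies $Z(M^{-1}\dot\pi)_k=A_{kl}\ell y_l-\ell q'_le_k$, and it must also have the form \eqref{e:dot}. Absorbing $C_{kk}$ into $\ell_k$, we conclude that
\begin{equation}\label{e:key}
z_k=A_{kl}\,\ell\,y_l\quad(k=1,\dots,K)\quad\text{is attainable for every $l$ and every $\ell\in L$.}
\end{equation}
It remains to prove \eqref{e:imm}, and to deduce from \eqref{e:key} that $A$ is monomial.

\medskip
\textit{Case I: $N\ge3K+p-1$.} The following property holds generically.
\begin{itemize}
\item[(G1)] For distinct classes $i,k,k'$, the $3K-5$ functions
\[
e_j/e_k,\quad te_j/e_k,\quad e_j/e_{k'}\quad(j\ne k,k'),\qquad te_i/e_{k'}
\]
are independent modulo $L+\spn\{e_{k'}/e_k,\ te_{k'}/e_k,\ e_k/e_{k'}\}$.
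\end{itemize}
To see this, apply Lemma \ref{a:jet} with $I=\{k,k'\}$, $e_k=1$, $e_{k'}=e^{\varepsilon t}$ and $e_j=e^{(a+2j\varepsilon)t}$ for $j\notin I$. The listed functions are then the defining basis of a space $H(a+\varepsilon\Lambda)$, and $(3K-5)+(p+4)\le N$.

Suppose that \eqref{e:att} holds with $z_k=t\sum_jW_{kj}e_j$ and $z_{k'}=\kappa te_i$, for constants $W_{kj}$ and $\kappa$. Divide equations $k$ and $k'$ by $e_k$ and $e_{k'}$, and subtract. Since $t\in L$, property (G1) gives
\begin{equation}\label{e:c1}
\kappa=0,\qquad W_{kj}=C_{kj}=0\quad(j\ne k,k').
\end{equation}
As $K\ge3$ and $k'$ is arbitrary, this proves \eqref{e:imm}.

Suppose that row $k'$ of $A$ has no zero entry, and take $i\ne k'$. By \eqref{e:key} and linearity, the family $z_k=t\sum_l(A_{il}/A_{k'l})A_{kl}y_l$ is attainable. It has $z_{k'}=te_i$, which contradicts \eqref{e:c1}. So $A$ has a zero entry.

Let column $l$ be any column with a zero entry, and take $k,k'$ with $A_{kl}\ne0=A_{k'l}$. Applying \eqref{e:c1} to \eqref{e:key} with $\ell=t$ shows that row $l$ of $A^{-1}$ vanishes outside $\{k,k'\}$. Since $(A^{-1}A)_{ll}=1$, its $k$th entry is non-zero. If column $l$ had a second non-zero entry, we could use that entry in place of $k$ and obtain a contradiction. So $A_{kl}$ is the only non-zero entry in its column.

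There are now at least two choices of $k'$, so row $l$ of $A^{-1}$ vanishes outside $\{k\}$. Consequently $A_{kl}$ is also the only non-zero entry in row $k$ of $A$. Every other column thus has a zero entry, and the same argument applies to it. Hence $A$ is monomial.

\medskip
\textit{Case II: $K+3p+5\sqrt K\le N<3K+p-1$.} These inequalities imply $K\ge10$ and $K\ge p+3$. Put $r=\lfloor\sqrt K\rfloor$ and $m=r+2$, so that $m<K$. For a set $I$ of $m$ classes and distinct $i,k,l\in I$, define
\[
R_{ikl}=\sum_{\rm cyc}\Big(Le_ke_l+\spn\{e_ie_j:j\in I\setminus\{k,l\}\}\Big),
\]
the sum being over the three cyclic permutations of $(i,k,l)$. The following properties hold generically.
\begin{itemize}
\item[(G2)] Let $|I|=m$. For $k,l\in I$, let $v_{kl}=-v_{lk}$ be linear combinations of the $e_j$, $j\notin I$. If
$e_iv_{kl}+e_kv_{li}+e_lv_{ik}\in R_{ikl}$
for all distinct $i,k,l\in I$, then all coefficients of all the $v_{kl}$ vanish.
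\item[(G3)] For $k\ne k'$, the functions $e_j$ $(j\ne k)$ and $te_{k'}$ are independent modulo $Le_k$.
\item[(G4)] For every $l$, the functions $e_1,\dots,e_K,te_l$ are independent on any $K+1$ points of $\D$. Every square submatrix of $(1/e_k(x))$ is non-singular.
\end{itemize}
Property (G4) says that finitely many analytic determinants are non-zero, and it holds at $e_k=e^{kt}$ by (C1). Property (G3) follows from Lemma \ref{a:jet} with $I=\{k\}$, $e_k=1$ and $e_j=e^{(a+j\varepsilon)t}$ for $j\ne k$, because $K+(p+1)\le N$.

For (G2), label $I$ by $0,\dots,m-1$ and let $F$ send the coefficients of the $v_{kl}$ to the three-term sums, one for each triple. Put $w=e^{\varepsilon t}$ and choose
\[
e_i=w^i\quad(i\in I),\qquad e_j=e^{at}w^{\lambda_j}\quad(j\notin I),
\]
where the $\lambda_j$ are the $K-m$ smallest non-negative integers not congruent to $-2$ or $-1$ modulo $m$. The largest of them is $K-m-1+2\lfloor(K-m-1)/r\rfloor$. So the components of $F$ lie in $\spn\{e^{at}w^\nu:0\le\nu<n\}$, where
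\[
n=K-3+2\lfloor(K-3)/r\rfloor .
\]
Each $R_{ikl}$ is spanned by $3(p+1)+3r$ vectors, and
\[
n+3(p+1)+3r=K+3p+3r+2\lfloor(K-3)/r\rfloor\le K+3p+5\sqrt K\le N.
\]
Here we used that $\lfloor(K-3)/r\rfloor\le r+1$, and that equality implies $\sqrt K>r+1/2$.

To apply Lemma \ref{a:jet}, we check that $F$ is injective at this choice. Write
\[
v_{kl}=e^{at}\sum_{\sigma\in\mathbb Z}\kappa^\sigma_{kl}w^{\sigma+k+l}.
\]
The array $\kappa^\sigma$ is antisymmetric, and $\kappa^\sigma_{kl}=0$ whenever $\sigma+k+l\equiv-2$ or $-1\pmod m$. If all the three-term sums vanish, comparing powers of $w$ gives
\[
\kappa^\sigma_{kl}+\kappa^\sigma_{li}+\kappa^\sigma_{ik}=0\qquad\text{for all }i,k,l\in I,
\]
the case of repeated indices being trivial. Given $\sigma$ and $i\le m-2$, choose $k\in I$ with $\sigma+i+k\equiv-2\pmod m$. Then $\kappa^\sigma_{ik}=\kappa^\sigma_{i+1,k}=0$, so $\kappa^\sigma_{i,i+1}=0$. The three-term identity now makes every $\kappa^\sigma_{kl}$ zero. This proves (G2).

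Now suppose that \eqref{e:att} holds with $z_k=u_kz$, for constants $u_k$ and a single function $z$. Let $g_k=\sum_{j\ne k}C_{kj}e_j+\ell_ke_k$. Eliminating $z$ gives
\[
G_{kl}:=u_kg_l-u_lg_k=\gamma\,(u_ke_l-u_le_k),
\]
and eliminating $\gamma$ then gives $e_iG_{kl}+e_kG_{li}+e_lG_{ik}=0$. For $k,l\in I$, the function $G_{kl}$ differs from
\[
v_{kl}=\sum_{j\notin I}(u_kC_{lj}-u_lC_{kj})e_j
\]
by an element of $Le_k+Le_l+\spn\{e_j:j\in I\setminus\{k,l\}\}$. So (G2) applies. Given distinct $j,k,l$, we can choose $I$ to contain $k$ and $l$ but not $j$. Hence
\begin{equation}\label{e:c2}
u_kC_{lj}=u_lC_{kj}\qquad\text{for all distinct }j,k,l.
\end{equation}
When $z=0$ the constants $u_k$ are arbitrary, and \eqref{e:imm} follows.

Finally, suppose that column $l$ of $A$ has at least two non-zero entries. Put $u_k=A_{kl}$ and, for $\ell\in L$, use \eqref{e:key} with $z=\ell y_l$. For each $j$ there is some $k\ne j$ with $u_k\ne0$. So \eqref{e:c2} provides constants $\rho_j$ with $C_{kj}=u_k\rho_j$ for all $k\ne j$. With $\tilde z=\ell y_l+\sum_j\rho_je_j$, equation \eqref{e:att} becomes
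\begin{equation}\label{e:fin}
\gamma-u_k\tilde z/e_k\in L,\qquad k=1,\dots,K.
\end{equation}
We derive a contradiction in each of two situations.

Suppose first that some $u_i$ is zero. Then $\gamma\in L$, so $\tilde z\in Le_k$ whenever $u_k\ne0$. Since $\ell$ is arbitrary, $Ly_l+V\subset Le_k+V$ for every such $k$. Both spaces have dimension $K+p$, by (G3) at $\theta'$ and at $\theta$. Hence $Le_k+V=Le_{k'}+V$ for two different classes $k,k'$. This contradicts (G3), which gives $te_{k'}\notin Le_k+V$.

Suppose next that no $u_k$ is zero, and take $\ell=t$. Then $(Z'/Z)\tilde z$ is a non-trivial combination of $te'_l,e'_1,\dots,e'_K$. By (G4) at $\theta'$ it has at most $K$ zeros, so $\tilde z$ is non-zero at no fewer than $N-K\ge p+3$ points. By (G4) at $\theta$, the functions $u_k\tilde z/e_k$, $k=1,\dots,p+3$, are then independent. By \eqref{e:fin}, their differences give $p+2$ independent elements of $L$. This is impossible, since $\dim L=p+1$.

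Every column of $A$ therefore has a single non-zero entry, and $A$ is monomial. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Agresti, A. (2010). \emph{Analysis of Ordinal Categorical Data}, 2nd ed. Wiley.
\item Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.
\item Carroll, R. J., D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu (2006). \emph{Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall/CRC.
\item Chiantini, L. and G. Ottaviani (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM Journal on Matrix Analysis and Applications} 33, 1018--1037.
\item Duan, R., Y. Ning, J. Shi, R. J. Carroll, T. Cai, and Y. Chen (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.
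\item Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.
\item Hausman, J. A., J. Abrevaya, and F. M. Scott-Morton (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{Journal of Econometrics} 87, 239--269.
\item Karlin, S. and W. J. Studden (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Kothari, P. K., A. Moitra, and A. S. Wein (2024). Overcomplete tensor decomposition via Koszul--Young flattenings. arXiv:2411.14344.
\item Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications} 18, 95--138.
\item Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly} 104, 545--550.
\item Landsberg, J. M. and G. Ottaviani (2013). Equations for secant varieties of Veronese and other varieties. \emph{Annali di Matematica Pura ed Applicata} 192, 569--606.
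\item McCullagh, P. (1980). Regression models for ordinal data. \emph{Journal of the Royal Statistical Society, Series B} 42, 109--142.
\item Neuhaus, J. M. (1999). Bias and efficiency loss due to misclassified responses in binary regression. \emph{Biometrika} 86, 843--855.
\item Roy, R. and T. Kailath (1989). ESPRIT: estimation of signal parameters via rotational invariance techniques. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing} 37, 984--995.
\item Sidiropoulos, N. D. and R. Bro (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{Journal of Chemometrics} 14, 229--239.
\item Swartz, T., Y. Haitovsky, A. Vexler, and T. Yang (2004). Bayesian identifiability and misclassification in multinomial data. \emph{Canadian Journal of Statistics} 32, 285--302.
\item Zhang, Q., Q. Tian, and P. Li (2026). Neyman--Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.
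\end{list}

\end{document}
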